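\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dBL}{d_{\textup{BL}}}
\newcommand{\TV}{\textup{TV}}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Uniform-in-Time Approximation of Evolutionary Games:\\ An Exact Criterion, and the Optimal Replicator Rate\\ in Concave Quadratic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

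\begin{document}
\maketitle

\begin{abstract}
We study when an evolutionary game with infinitely many strategies is approximated, uniformly over all times, by games with $n$ strategies. Anderson showed that \emph{choice mobility} is sufficient for their long-time limits to agree. Under the same Lipschitz assumptions, we give a strictly weaker condition that is necessary and sufficient for convergent trajectories to be approximated uniformly in time. It holds for the Brown--von Neumann--Nash and impartial pairwise comparison dynamics, with a full-support reference measure, in every Lipschitz monotone game with a unique equilibrium. Our main result is a non-asymptotic, uniform-in-time error bound for the replicator dynamics in Lipschitz games with a concave quadratic potential. On $[0,1]^d$ with uniform initial state, the best worst-case payoff error achievable with $n$ strategies has exact order $n^{-1/(3d)}\sqrt{\log n}$. For time averages, the order is $n^{-1/(2d)}$. In an explicit example, all consistent approximations converge uniformly in time although none is choice-mobile.
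\end{abstract}

\section{Introduction}

Evolutionary dynamics describe how a large population revises its strategies in response to payoffs \cite{sandholm}. When strategies form a continuum, the state is a probability measure, and a simulation must restrict the players to finitely many strategies. Since one usually simulates in order to learn the long-run behavior, an error bound should not deteriorate with time.

Finite approximations of the replicator dynamics were studied by Oechssler and Riedel \cite{or} and by Mendoza-Palacios and Hern\'andez-Lerma \cite[Chapter~5]{mphl}. For related selection equations, Alvarez and Guilberteau \cite{ag} give finite-time rates and conditions under which long-time limits are preserved. The closest work is that of Anderson \cite{anderson}, who treats general mean dynamics. There, Theorem~1 gives convergence on bounded time intervals. Theorem~2 shows that long-time limits agree under \emph{choice mobility}, meaning that the finite models converge in $\ell_1$ uniformly in their size. That condition is only sufficient, it is not verified for any class of games, and non-asymptotic rates are posed as an open problem.

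Convergence to equilibrium is better understood. It is known for several dynamics in monotone games \cite{hs,hor,cheung,alsa}, and Chizat \cite{chizat} obtains a $(\log t)/t$ rate for entropic mirror descent, the discrete-time form of the replicator dynamics in concave potential games. Combining such a rate with the exponential bound in \cite{anderson} gives a uniform-in-time payoff error of only about $(\log n)^{-1/2}$. Doing better requires comparing trajectories during their long transients, and mirror descent can be exponentially sensitive to perturbations \cite{vssk}. Recent uniform-in-time estimates for other flows of measures \cite{bbk,lg} concern particles that move, whereas strategies here are fixed and only their weights change.

\subsection{Contributions}
\begin{enumerate}
\item Under the assumptions of \cite{anderson}, we weaken the hypothesis of \cite[Theorem~2]{anderson} and strengthen its conclusion until the two are equivalent. We also show that choice mobility must fail when a diffuse population and reference measure lead to a limit with an atom (Theorem~\ref{thm:criterion}).
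\item We verify the new condition, under full support, in Lipschitz monotone games with a unique equilibrium. This covers all three families of dynamics in \cite[Proposition~1]{anderson}; for the replicator dynamics we also require a potential (Theorem~\ref{thm:monotone}).
\item For the replicator dynamics in Lipschitz games with a concave quadratic potential, we bound the payoff error at all times by $O(h^{1/3}\Lambda^{1/2})$. Here $h$ is the resolution, and every ball of radius $h$ has initial mass at least $e^{-\Lambda}$. No mobility, uniqueness, or nondegeneracy is assumed (Theorem~\ref{thm:upper}).
\item On the cube with uniform initial state, we prove that no choice of $n$ strategies and weights does better in the worst case over these games. Both the exponent and the logarithmic factor are sharp (Theorem~\ref{thm:lower}).
\end{enumerate}
The last two items are the main results. They answer the rate question of \cite{anderson} for this class of replicator dynamics; we do not obtain uniform-in-time rates for the other dynamics. All proofs appear in the appendix.

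\section{Infinite-Strategy Evolutionary Games}

Let $(S,d_S)$ be a compact metric space and $\P(S)$ its set of Borel probability measures. For a signed measure $\xi$, write $\langle g,\xi\rangle=\int g\,d\xi$ and $\|\xi\|_\TV=|\xi|(S)$. The metric
\[
\dBL(\nu,\nu')=\sup\{\langle g,\nu-\nu'\rangle : \|g\|_\infty\le1,\ g\text{ is $1$-Lipschitz}\}
\]
induces the weak topology, in which $\P(S)$ is compact.

A \emph{game} is a map $F\colon\P(S)\to C(S)$, with \emph{excess payoff} $\hF(\nu)=F(\nu)-\langle F(\nu),\nu\rangle$. A \emph{Nash equilibrium} is a state $\nu$ with $\hF(\nu)\le0$. The game is \emph{Lipschitz} if $(s,\nu)\mapsto F(\nu)(s)$ is Lipschitz, and \emph{monotone} if $\langle F(\nu)-F(\nu'),\nu-\nu'\rangle\le0$ for all $\nu,\nu'$. It has \emph{potential} $\Phi$ if
\[
\Phi(\nu')-\Phi(\nu)=\int_0^1\langle F(\nu+\theta(\nu'-\nu)),\nu'-\nu\rangle\,d\theta\quad\text{for all }\nu,\nu'.
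\]
In a Lipschitz monotone potential game, $\Phi$ is weakly continuous and $\Phi(\nu')-\Phi(\nu)\le\langle\hF(\nu),\nu'\rangle$. Its maximizers are exactly the Nash equilibria.

The state $\mu(t)$ follows the \emph{mean dynamics}
\begin{equation}\label{eq:edm}
\langle g,\dot\mu\rangle=\iint\big(g(s')-g(s)\big)\varphi(s,s',\mu)\,d\lambda(s')\,d\mu(s)
\end{equation}
for all bounded Borel $g$, where $\varphi\ge0$ is the closed-loop revision protocol. The reference measure $\lambda\in\P(S)$ is either \emph{fixed} or equal to $\mu(t)$; we call the latter case \emph{imitative}. The following restates \cite[Assumption~1]{anderson}.

\begin{assumption}\label{ass}
The protocol $\varphi$ is bounded and Lipschitz on $S\times S\times(\P(S),\dBL)$.
\end{assumption}

The vector field in \eqref{eq:edm} is then bounded and Lipschitz in total variation. As in \cite{anderson}, we work with its unique solution in $\P(S)$, which is continuously differentiable in that norm.

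\begin{example}\label{ex:dyn}
For a Lipschitz game, the following satisfy Assumption~\ref{ass} \cite[Proposition~1]{anderson}.
\begin{enumerate}
\item \emph{Brown--von Neumann--Nash (BNN):} $\lambda$ is fixed and $\varphi=[\hF(\mu)(s')]_+$.
\item \emph{Impartial pairwise comparison:} $\lambda$ is fixed and $\varphi=\phi(s',F(\mu)(s')-F(\mu)(s))$, where $\phi\ge0$ is Lipschitz on $S\times\R$ and $\phi(s',p)>0$ exactly when $p>0$.
\item \emph{Replicator:} $\lambda=\mu$ and $\varphi=[F(\mu)(s')-F(\mu)(s)]_+$. Then $\dot\mu=\hF(\mu)\mu$, so
\begin{equation}\label{eq:rep}
\mu(t)=\exp\Big(\int_0^t\hF(\mu(\tau))\,d\tau\Big)\mu(0).
\end{equation}
\end{enumerate}
\end{example}

\section{Finite-Strategy Approximations}

\subsection{Formulation}

Let $S_n\subseteq S$ have at most $n$ points. An \emph{approximation} $\mu_n$ is the solution of \eqref{eq:edm} from an initial state $\mu_n(0)$ supported on $S_n$. In the fixed case, $\lambda$ is also replaced by some $\lambda_n$ supported on $S_n$. Then $\mu_n(t)$ stays on $S_n$, and its weights solve a system of at most $n$ ordinary differential equations. A sequence of approximations is \emph{consistent} if
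\[
\eta_n\coloneqq\dBL(\mu_n(0),\mu(0))+\dBL(\lambda_n,\lambda)\to0,
\]
where the second term is dropped in the imitative case.

\subsection{Finite-Time Analysis}

For fixed $\lambda$, the next estimate is contained in the proof of \cite[Theorem~1]{anderson}. The same argument handles the imitative case.

\begin{lemma}\label{lem:gronwall}
Under Assumption~\ref{ass}, there is $K$, depending only on $\varphi$, such that $\dBL(\mu_n(t),\mu(t))\le\eta_ne^{Kt}$ for all $n$ and $t$.
\end{lemma}

This bound becomes vacuous after a time of order $\log(1/\eta_n)$.

\subsection{Long-Time Analysis and Weak Choice Mobility}

We seek conditions for
\begin{equation}\label{eq:U}
\lim_{n\to\infty}\sup_{t\ge0}\dBL(\mu_n(t),\mu(t))=0.
\end{equation}
In our notation, approximations are \emph{choice-mobile} \cite[Definition~1]{anderson} if there are $\overline\mu_n$ with $\sup_n\|\mu_n(t)-\overline\mu_n\|_\TV\to0$ as $t\to\infty$.

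\begin{definition}
A sequence of approximations is \emph{weakly choice-mobile} if
\[
\omega(T)\coloneqq\limsup_{n\to\infty}\,\sup_{t\ge T}\dBL(\mu_n(t),\mu_n(T))\to0\quad\text{as }T\to\infty.
\]
\end{definition}

\begin{theorem}\label{thm:criterion}
Let Assumption~\ref{ass} hold, and let the approximations be consistent.
\begin{enumerate}
\item They are weakly choice-mobile if and only if \eqref{eq:U} holds and $\mu(t)$ converges weakly as $t\to\infty$.
\item If each $\mu_n(t)$ has a limit $\overline\mu_n$, then weak choice mobility is equivalent to \eqref{eq:U}. When these hold, the weak limits $\lim_n\overline\mu_n$ and $\lim_t\mu(t)$ exist and are equal.
\item Choice mobility implies weak choice mobility. It also forces $\mu(t)$ to converge in total variation, to a limit that is absolutely continuous with respect to $\lambda+\mu(0)$ (to $\mu(0)$ in the imitative case).
\end{enumerate}
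\end{theorem}

\begin{remark}
Parts 2 and 3 contain \cite[Theorem~2]{anderson}, which asserts neither \eqref{eq:U} nor the existence of the two limits. The proof is an interchange-of-limits argument of Moore--Osgood type. Part 3 shows that choice mobility excludes a common outcome, namely the concentration of a diffuse population on finitely many strategies.
\end{remark}

The weak condition can be deduced from the payoffs, without solving any finite model.

\begin{theorem}\label{thm:monotone}
Let $F$ be a Lipschitz monotone game with a unique Nash equilibrium $\mu^\star$. Suppose that either
\begin{enumerate}
\item the dynamics are BNN or impartial pairwise comparison, and $\supp\lambda=S$; or
\item the dynamics are replicator, $F$ has a potential, and $\supp\mu(0)=S$.
\end{enumerate}
Then every consistent sequence of approximations is weakly choice-mobile and satisfies \eqref{eq:U}, and $\mu(t)\to\mu^\star$ weakly.
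\end{theorem}

\begin{remark}
The Lyapunov functions used for the first case come from \cite{hs,hor,cheung}; see also \cite{alsa}. Passing from stability to uniform-in-time accuracy is a classical idea in numerical analysis \cite{sh}. The point to be checked is that the decay is uniform in $n$, even though $\lambda_n$ need not have full support.
\end{remark}

\subsection{Optimal Rates for the Replicator Dynamics}

Let $\F$ be the set of symmetric kernels $f\colon S\times S\to[-1,1]$ that are $1$-Lipschitz in each argument and for which the linear game
\[
F(\nu)(s)=\int f(s,s')\,d\nu(s')
\]
is monotone. These games have the concave quadratic potential $\Phi(\nu)=\frac12\langle F(\nu),\nu\rangle$. The two unit bounds only fix the time scale. An additional payoff term $b(s)$ is accommodated by adding $b(s)+b(s')$ to the kernel.

On signed measures of total mass zero, $(\xi,\zeta)_f=-\iint f\,d\xi\,d\zeta$ is a positive semidefinite form. Its seminorm $\|\xi\|_f$ is known in statistics as a maximum mean discrepancy \cite{gretton}. We have $\|\xi\|_f\le\|\xi\|_\TV$. Writing $\osc g=\max g-\min g$ and applying Cauchy--Schwarz with $\zeta=\delta_s-\delta_{s'}$ gives
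\begin{equation}\label{eq:osc}
\osc\big(F(\nu)-F(\nu')\big)\le2\|\nu-\nu'\|_f.
\end{equation}
We call the left side the \emph{payoff error}. It bounds the error in every comparison of two strategies.

An approximation has \emph{resolution} $h$ if $\mu(0)$ and $\mu_n(0)$ have a coupling supported on $\{d_S(s,s')\le h\}$. For instance, one may partition $S$ into cells of diameter at most $h$ and move the mass of each cell to one of its points.

\begin{theorem}\label{thm:upper}
Consider the replicator dynamics with $f\in\F$. Let $0<h\le1$ and $\Lambda\ge1$. Suppose that $\mu_n$ has resolution $h$ and that $\mu(0)$ gives mass at least $e^{-\Lambda}$ to every closed ball of radius $h$. Then
\begin{equation}\label{eq:main}
\sup_{t\ge0}\|\mu_n(t)-\mu(t)\|_f\le10\,h^{1/3}\Lambda^{1/2}.
\end{equation}
Moreover, for all $t>0$,
\begin{align}
\Big\|\frac1t\int_0^t(\mu_n(\tau)-\mu(\tau))\,d\tau\Big\|_f&\le4h^{1/2},\label{eq:avg}\\
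\dBL(\mu_n(t),\mu(t))&\le h+5(ht)^{1/2}\Lambda^{1/4}.\label{eq:horizon}
\end{align}
\end{theorem}

\begin{remark}
Typically $\Lambda$ is of order $\log(1/h)$. Then \eqref{eq:horizon} extends the time horizon of Lemma~\ref{lem:gronwall} from $\log(1/h)$ to $h^{-1}(\log(1/h))^{-1/2}$, in the same metric. Section~\ref{sec:examples} shows that this horizon cannot exceed order $h^{-1}$ on $\F$. Thus $\dBL$ cannot replace $\|\cdot\|_f$ in \eqref{eq:main} without a further assumption.
\end{remark}

For the converse, let $S=[0,1]^d$ with the maximum metric, and let $\mu(0)$ be Lebesgue measure. For the replicator dynamics, define
\[
R_n=\inf_{\mu_n(0)}\ \sup_{f\in\F}\ \sup_{t\ge0}\|\mu_n(t)-\mu(t)\|_f,
\]
where the infimum runs over all probability measures with at most $n$ atoms. Define $\overline R_n$ in the same way from the time-averaged error in \eqref{eq:avg}.

\begin{theorem}\label{thm:lower}
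For each $d\ge1$ there is $c_d>0$ such that, for all sufficiently large $n$,
\[
c_d\,n^{-\frac1{3d}}\sqrt{\log n}\le R_n\le13\,n^{-\frac1{3d}}\sqrt{\log n},
\qquad
c_d\,n^{-\frac1{2d}}\le\overline R_n\le6\,n^{-\frac1{2d}}.
\]
The same orders hold with the payoff error in place of $\|\cdot\|_f$. The lower bounds also hold for $\dBL$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lower} is a worst-case statement: its games depend on $n$ and $S_n$. In the first construction, a payoff change of size $h$ hidden between the points of $S_n$ accumulates for a time $h^{-2/3}$. It then shifts the moment at which a nearly extinct strategy returns. That return is brief, which is why time averages are more accurate than states.
\end{remark}

\section{Examples}\label{sec:examples}

Let $S=[0,1]$, and let $\mu(0)$ and any fixed $\lambda$ be Lebesgue measure.

First take $f(s,s')=|s-s'|$, which rewards players for keeping apart. The identity $|s-s'|=\int_0^1(\mathbf 1_{s\le r}-\mathbf 1_{s'\le r})^2dr$ gives, for $\xi=\nu-\nu'$,
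\[
\|\xi\|_f^2=2\int_0^1\xi([0,r])^2\,dr\ge2\,\dBL(\nu,\nu')^2.
\]
So $f\in\F$ and the potential is strictly concave. The unique equilibrium is $\mu^\star=\frac12(\delta_0+\delta_1)$, at which all payoffs equal $\frac12$. By Theorem~\ref{thm:monotone}, \eqref{eq:U} holds for all dynamics in Example~\ref{ex:dyn} and all consistent approximations. Since $\mu^\star$ is singular, Theorem~\ref{thm:criterion} shows that none of these sequences is choice-mobile. Hence \cite[Theorem~2]{anderson} applies to none of them. For the replicator dynamics on the midpoints of $n\ge3$ equal cells, Theorem~\ref{thm:upper} with $h=1/n$ and $\Lambda=\log n$ gives
\[
\sup_{t\ge0}\dBL(\mu_n(t),\mu(t))\le8\,n^{-1/3}\sqrt{\log n}.
\]

Next, smooth the anticoordination game of \cite[Section~IV]{anderson} by taking $f(s,s')=-(k*k)(s-s')$, where $k\ne0$ is smooth, even, and compactly supported. Then $\|\xi\|_f^2=\int_\R(k*\xi)^2$. This is positive for $\xi\ne0$, because the Fourier transforms of $k$ and $\xi$ are nonzero entire functions. Theorem~\ref{thm:monotone} therefore gives \eqref{eq:U}. The disagreement of long-time limits found in \cite{anderson} for the discontinuous kernel disappears under every such smoothing, however narrow.

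Finally, take $f(s,s')=|s-\frac12|+|s'-\frac12|\in\F$ with the replicator dynamics. Let $n$ be even and $\mu_n(0)$ uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$, so that $h=1/n$. Both initial states are reweighted by $e^{t|s-1/2|}$. The state $\mu(t)$ is symmetric, whereas $\mu_n(t)$ gives $[0,\frac12)$ exactly $e^{t/n}$ times the mass of $[\frac12,1]$. At time $t=n$, the two states tend to $\frac12(\delta_0+\delta_1)$ and $(e\delta_0+\delta_1)/(e+1)$ as $n\to\infty$. So uniqueness cannot be dropped from Theorem~\ref{thm:monotone}, and the horizon in \eqref{eq:horizon} is optimal up to the factor $\sqrt\Lambda$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
Let $g$ be $1$-Lipschitz with $\|g\|_\infty\le1$. The integrand in \eqref{eq:edm} is bounded and Lipschitz in $(s,s',\mu)$, with constants independent of $g$. Changing the argument of $\varphi$ and the two integrating measures one at a time gives
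\[
|\langle g,\dot\mu_n-\dot\mu\rangle|\le K'\big(\dBL(\mu_n,\mu)+\dBL(\lambda_n,\lambda)\big).
\]
In the imitative case the two distances are equal. Integrate in time, take the supremum over $g$, and apply Gr\"onwall's inequality with $K=2K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Put $\omega_\infty(T)=\sup_{t\ge T}\dBL(\mu(t),\mu(T))$ and $U_n=\sup_t\dBL(\mu_n(t),\mu(t))$. Since $\P(S)$ is complete, $\mu(t)$ converges if and only if $\omega_\infty(T)\to0$.

\emph{Part 1.} Lemma~\ref{lem:gronwall} and the triangle inequality give $\omega_\infty(T)\le\omega(T)$ and $\limsup_nU_n\le\omega(T)+\omega_\infty(T)$ for every $T$. This proves the forward implication. Conversely, \eqref{eq:U} implies $\omega=\omega_\infty$.

\emph{Part 2.} If $\mu_n(t)$ converges, then $\limsup_T\omega_\infty(T)\le2U_n$. So \eqref{eq:U} implies that $\mu(t)$ has a limit $\overline\mu$, and Part 1 gives the equivalence. Moreover, $\dBL(\overline\mu_n,\overline\mu)\le U_n\to0$.

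\emph{Part 3.} Choice mobility gives $\sup_n\sup_{t\ge T}\|\mu_n(t)-\mu_n(T)\|_\TV\to0$, and hence $\omega(T)\to0$. The total variation norm is weakly lower semicontinuous, so Lemma~\ref{lem:gronwall} shows that $\mu(t)$ is Cauchy in that norm. For a Borel set $B$, \eqref{eq:edm} gives $\dot\mu(B)\le\|\varphi\|_\infty\lambda(B)$. If $B$ is null for the stated dominating measure, it follows that $\mu(t)(B)=0$ for all $t$, using Gr\"onwall's inequality in the imitative case. This passes to the total variation limit.
\end{proof}

The next lemma is a continuous-time form of the standard mirror descent estimate; compare \cite{chizat}.

\begin{lemma}\label{lem:gap}
Let $\nu(t)$ follow the replicator dynamics in a Lipschitz monotone game with potential $\Phi$, with all payoff functions $L$-Lipschitz on $S$. Suppose that $\nu(0)$ gives mass at least $e^{-\Lambda}$ to every closed ball of radius $r$. Then $E(t)=\max\Phi-\Phi(\nu(t))$ satisfies
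\[
\dot E=-\int\hF(\nu)^2\,d\nu,\qquad E(t)\le\Lambda/t+Lr.
\]
\end{lemma}

\begin{proof}
The identity is $\dot E=-\langle F(\nu),\dot\nu\rangle$. The function $Y=\int_0^t\hF(\nu(\tau))\,d\tau$ is $Lt$-Lipschitz. By \eqref{eq:rep}, $1=\int e^Yd\nu(0)\ge e^{Y(s)-Lrt-\Lambda}$ for each $s$. Let $\mu^\star$ maximize $\Phi$. Since $E$ is nonincreasing and $E\le\langle\hF(\nu),\mu^\star\rangle$,
\[
tE(t)\le\int_0^tE\,d\tau\le\langle Y,\mu^\star\rangle\le\Lambda+Lrt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
By Lemma~\ref{lem:gronwall} and Theorem~\ref{thm:criterion}, it suffices to show that
\begin{equation}\label{eq:attract}
\lim_{T\to\infty}\limsup_{n\to\infty}\,\sup_{t\ge T}\dBL(\mu_n(t),\mu^\star)=0.
\end{equation}

\paragraph{Replicator dynamics.}
Fix $r>0$ and cover $S$ by finitely many open balls of radius $r/2$. Every ball of radius $r$ contains one of them. By full support and the portmanteau theorem, Lemma~\ref{lem:gap} applies to $\mu_n$ for all large $n$, with one value of $\Lambda$. Hence $\max\Phi-\Phi(\mu_n(t))\le(L+1)r$ for $t\ge\Lambda/r$. As $\Phi$ is continuous on a compact space and has the unique maximizer $\mu^\star$, \eqref{eq:attract} follows.

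\paragraph{Lyapunov functions for the other dynamics.}
Consider a reference measure $\ell$, a state $\nu$, and a payoff $\rho\in C(S)$. For BNN, set
\[
V=\frac12\int[\rho-\langle\rho,\nu\rangle]_+^2\,d\ell,\qquad D=2V\int[\rho-\langle\rho,\nu\rangle]_+\,d\ell.
\]
For pairwise comparison, let $\Psi(r)=\int_S\int_0^{\rho(s')-r}\phi(s',p)\,dp\,d\ell(s')$, which is nonincreasing, and set
\[
V=\langle\Psi\circ\rho,\nu\rangle,\qquad
D=\iint\phi(s',\rho(s')-\rho(s))\big(\Psi(\rho(s))-\Psi(\rho(s'))\big)\,d\ell(s')\,d\nu(s).
\]
In both cases $V,D\ge0$, and $V$ is continuously Fr\'echet differentiable in $(\nu,\rho)$. Along a solution with reference measure $\ell$ and $\rho=F(\nu)$, direct differentiation gives $\partial_\nu V[\dot\nu]=-D$ and $\partial_\rho V[g]=\langle g,\dot\nu\rangle$. Since $\nu$ and $\rho$ are Lipschitz in time,
\[
V(t+\tau)-V(t)=-\tau D(t)+\tfrac1\tau\big\langle\rho(t+\tau)-\rho(t),\nu(t+\tau)-\nu(t)\big\rangle+o(\tau)
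\]
as $\tau\downarrow0$. The middle term is nonpositive by monotonicity. So the Lipschitz function $V(t)$ satisfies $\dot V\le-D$ almost everywhere.

\paragraph{Uniformity in $n$.}
Write $V_\ell(\nu)$ and $D_\ell(\nu)$ for the values at $\rho=F(\nu)$. They are jointly continuous on the compact space $\P(S)^2$. Hence $V_{\lambda_n}\to V_\lambda$ and $D_{\lambda_n}\to D_\lambda$ uniformly. Because $\lambda$ has full support, each of $V_\lambda$ and $D_\lambda$ vanishes exactly when $\nu$ is concentrated on the maximizers of $F(\nu)$, that is, at $\mu^\star$. For pairwise comparison, this uses that $\Psi$ is strictly decreasing on $(-\infty,\max\rho]$ and vanishes at $\max\rho$.

Fix $\beta>0$. By compactness, $D_\lambda\ge2c$ on $\{V_\lambda\ge\beta/2\}$ for some $c>0$. For large $n$, it follows that $D_{\lambda_n}\ge c$ wherever $V_{\lambda_n}\ge\beta$. Thus, for large $n$ and $t\ge c^{-1}\max_{\ell,\nu}V_\ell(\nu)$, we have $V_{\lambda_n}(\mu_n(t))\le\beta$ and $V_\lambda(\mu_n(t))\le2\beta$. Since $\beta$ is arbitrary, \eqref{eq:attract} follows.
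\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the time derivative and the time integral of the error, and then interpolate as in the Landau--Kolmogorov inequality. Extend $F$ linearly to signed measures, and let $\mu^\star$ maximize $\Phi$.

\paragraph{Velocity of each trajectory.}
Let $\nu$ be either $\mu$ or $\mu_n$. Every closed ball of radius $2h$ has $\nu(0)$-mass at least $e^{-\Lambda}$, so Lemma~\ref{lem:gap} gives $E(t)\le\min\{1,\Lambda/t+2h\}$. Expanding $\Phi$ at $\mu^\star$,
\[
E=\langle F(\mu^\star),\mu^\star-\nu\rangle+\tfrac12\|\nu-\mu^\star\|_f^2,
\]
and both terms are nonnegative. Applying this to both trajectories yields
\begin{equation}\label{eq:late}
\|\mu_n(t)-\mu(t)\|_f\le2\sqrt{2(\Lambda/t+2h)}.
\end{equation}
It also shows that, for every $s$,
\[
\hF(\nu)(s)=\langle F(\mu^\star),\delta_s-\nu\rangle-(\nu-\mu^\star,\delta_s-\nu)_f\le E+2\sqrt{2E}\le4\sqrt E.
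\]
Let $Q=\int\hF(\nu)^2d\nu=-\dot E$. Using $\dot\nu=\hF(\nu)\nu$ and $\int\hF(\nu)\,d\nu=0$,
\[
\dot Q=\int\hF(\nu)^3\,d\nu+2\langle F(\dot\nu),\dot\nu\rangle\le4\sqrt E\,Q-2\|\dot\nu\|_f^2.
\]
Therefore $H=Q+\frac83E^{3/2}\ge0$ satisfies $\dot H\le-2\|\dot\nu\|_f^2$.

Let $0<t\le\Lambda/h$. Then $E(t/2)\le\min\{1,4\Lambda/t\}\le2\sqrt{\Lambda/t}$. Averaging the nonincreasing function $H$ over $[t/2,t]$ gives
\[
H(t)\le\tfrac2tE(t/2)+\tfrac83E(t/2)^{3/2}\le\big(4+\tfrac{64}3\big)(\Lambda/t)^{3/2}.
\]
Consequently,
\begin{equation}\label{eq:velocity}
\int_t^\infty\|\dot\nu\|_f^2\,d\tau\le13(\Lambda/t)^{3/2}\qquad(0<t\le\Lambda/h).
\end{equation}

\paragraph{Accumulated error.}
Let $\pi$ be the given coupling of $\mu(0)$ and $\mu_n(0)$, and let $Y_n=\int_0^t\hF(\mu_n(\tau))\,d\tau$. By \eqref{eq:rep}, the measure $e^{Y_n(s')}d\pi(s,s')$ has second marginal $\mu_n(t)$. Call its first marginal $q(t)\in\P(S)$. Since $q(t)$ and $\mu_n(t)$ are coupled within distance $h$,
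\begin{equation}\label{eq:lift}
\dBL(q,\mu_n)\le h,\qquad\|F(q)-F(\mu_n)\|_\infty\le h,\qquad\|q-\mu_n\|_f^2\le2h.
\end{equation}
As $Y_n$ is $t$-Lipschitz, the logarithm of $dq(t)/d\mu(0)$ differs from $Y_n$ by at most $ht$. Put $Z(t)=\int_0^t(\mu-q)\,d\tau$. By \eqref{eq:rep} and \eqref{eq:lift},
\[
\log\frac{d\mu(t)}{dq(t)}=F(Z(t))+c_t+g_t,
\]
where $c_t$ is constant on $S$ and $|g_t|\le2ht$. Integrate this against $\dot Z=\mu-q$, and write $\theta=\|\mu-q\|_\TV\le2$. The left side becomes the sum of the two relative entropies between $\mu$ and $q$, which is at least $\theta^2$ by Pinsker's inequality. Hence
\begin{equation}\label{eq:pinsker}
\theta^2+(Z,\dot Z)_f\le2ht\,\theta.
\end{equation}
By symmetry of $f$, we obtain $\frac12\frac{d}{dt}\|Z\|_f^2=(Z,\dot Z)_f\le\min\{h^2t^2,4ht\}$. Thus
\begin{equation}\label{eq:Z}
\|Z(t)\|_f^2\le\min\{\tfrac23h^2t^3,\ 4ht^2\}.
\end{equation}
The second bound and \eqref{eq:lift} prove \eqref{eq:avg}.

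\paragraph{Interpolation.}
At $t=0$, the bound in \eqref{eq:main} follows from \eqref{eq:lift}, since $q(0)=\mu(0)$. For $t\ge\Lambda/h$ it follows from \eqref{eq:late}. For $0<t<\Lambda/h$, set
\[
\Delta=h^{2/3}t^{3/2}\Lambda^{-1/2}\le t,
\]
and let $\mathcal A$ denote averaging over $[t,t+\Delta]$. Then
\[
\mu(t)-\mu_n(t)=\big(\mu(t)-\mathcal A\mu\big)+\big(\mathcal A\mu_n-\mu_n(t)\big)+\frac{Z(t+\Delta)-Z(t)}\Delta+\mathcal A(q-\mu_n).
\]
By Cauchy--Schwarz and \eqref{eq:velocity}, each of the first two terms has seminorm at most
\[
\tfrac23\sqrt{13\Delta}\,(\Lambda/t)^{3/4}\le2.5\,h^{1/3}\Lambda^{1/2}.
\]
By \eqref{eq:Z}, the third has seminorm at most
\[
\sqrt{2/3}\,(1+2^{3/2})\,ht^{3/2}/\Delta\le3.2\,h^{1/3}\Lambda^{1/2}.
\]
The fourth has seminorm at most $\sqrt{2h}$. Adding these bounds proves \eqref{eq:main}.

\paragraph{The bounded-Lipschitz error.}
If $ht>1$, then \eqref{eq:horizon} is trivial. Otherwise $h\le\Lambda/t$, and \eqref{eq:late} and \eqref{eq:lift} give $\|\dot Z\|_f\le(2\sqrt6+\sqrt2)\sqrt{\Lambda/t}$. By \eqref{eq:pinsker} and \eqref{eq:Z}, $\theta^2\le2ht\theta+6ht\sqrt\Lambda$. Hence
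\[
\theta\le2ht+(6ht)^{1/2}\Lambda^{1/4}\le5(ht)^{1/2}\Lambda^{1/4}.
\]
Since $\dBL(\mu_n,\mu)\le h+\theta$, this proves \eqref{eq:horizon}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the upper bounds, let $N=\lfloor n^{1/d}\rfloor\ge3$ and put equal weights on the centers of the $N^d$ cubes of side $1/N$. Theorem~\ref{thm:upper} applies with $h=1/N\le2n^{-1/d}$ and $\Lambda=d\log N\le\log n$. The payoff bounds follow from \eqref{eq:osc}.

For the lower bounds, fix any $\mu_n(0)$ with support $S_n$ of size at most $n$. Following the usual scheme of information-based complexity \cite{tww}, we construct two games that agree on $S_n$ but have different true dynamics. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $C$ involve absolute constants, and $n$ is large.

\paragraph{Two indistinguishable games.}
Let $r=10s_1-2\in[-2,8]$, where $s_1$ is the first coordinate of $s$. Define
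\[
h=n^{-1/d}/200,\qquad A=\{\tfrac12\le r\le1\},\qquad\chi(s)=\min\{h,\dist(s,S_n\cup(S\setminus A))\}.
\]
The function $\chi$ is $1$-Lipschitz and vanishes on $S_n$ and off $A$. It equals $h$ on a set of volume at least $\frac1{20}-2h-n(2h)^d\ge\frac3{100}$.

We will choose $b$ and $\psi$, bounded and Lipschitz with absolute constants, and set
\[
f(s,s')=b(s)+b(s')-\psi(s)\psi(s').
\]
Let $\tilde f$ be the same kernel with $b+\chi$ in place of $b$. Both have seminorm $|\langle\psi,\xi\rangle|$. Dividing both by one absolute constant puts them in $\F$. This only rescales time and the errors by constants, so we ignore it.

By \eqref{eq:rep}, $\mu(t)=\nu_{t,z(t)}$, where $\nu_{t,z}$ has density proportional to $e^{tb-z\psi}$ and
\[
\dot z=m\coloneqq\langle\psi,\mu(t)\rangle,\qquad z(0)=0.
\]
Use tildes for the second game. The two kernels agree on $S_n\times S_n$, so they share the approximation $\mu_n$. At each time, one of them therefore has error at least $\frac12|\tilde m-m|$.

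Since $\partial_z\langle\psi,\tilde\nu_{t,z}\rangle=-\Var_{\tilde\nu_{t,z}}\psi$, the difference $y=\tilde z-z$ satisfies
\begin{equation}\label{eq:response}
\tilde m-m=\dot y=-ay+p,\qquad y(t)=\int_0^tp(\tau)\,e^{-\int_\tau^ta}\,d\tau,
\end{equation}
where
\[
a=\int_0^1\Var_{\tilde\nu_{t,z+\theta y}}\psi\,d\theta\ge0,\qquad
p=\frac{\int(\psi-m)(e^{t\chi}-1)\,d\mu(t)}{\int e^{t\chi}\,d\mu(t)}.
\]

\paragraph{The construction.}
Put
\[
T=h^{-2/3},\qquad\alpha=T^{-1/2}=hT,\qquad\varepsilon=\alpha\sqrt{\log T}.
\]
Thus $\alpha=o(\varepsilon)$, $\varepsilon^2T=\log T$, and $\varepsilon\gtrsim n^{-1/(3d)}\sqrt{(\log n)/d}$. We show that $|\tilde m-m|\gtrsim\varepsilon$ at some time. Define $\psi$ and $g$ on three blocks:
\[
\begin{array}{c|ccc}
&B_1=\{|r|\le2\}&B_2=\{3\le r\le5\}&B_3=\{6\le r\le8\}\\\hline
\psi&\alpha\max\{-1,\min\{1,2r\}\}&-\varepsilon&1\\
g&0&2\varepsilon^2&-\frac{15}{16}\varepsilon
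\end{array}
\]
Interpolate both affinely in $r$ across the two gaps, whose union is $B_0$. Let $w=\dist(r,[-1,1]\cup\{4,7\})$ and $b=g-w$.

Write $W_j=\int_{B_j}e^{tb-z\psi}dr$ and $x_j=\mu(t)(B_j)=W_j/\sum_iW_i$. On $B_1$, $w$ is even and $\psi$ is odd. Hence
\[
2\le W_1\le4e^{\alpha|z|},\qquad W_2=\kappa\,e^{2\varepsilon^2t+\varepsilon z},\qquad W_3=\kappa\,e^{-\frac{15}{16}\varepsilon t-z},
\]
where $\kappa(t)=2(1-e^{-t})/t\asymp(1+t)^{-1}$. By the same symmetry, the contribution of $B_1$ to $m$ has the sign of $-z$, and it is $O(\alpha^2|z|)$ when $\alpha|z|\le1$.

Since $-\varepsilon\le\psi\le1$, we have $\dot z\ge-\varepsilon$ and $-\varepsilon t\le z\le t$, and so $-z\psi\le\varepsilon t$. As $w\ge1$ on $B_0$, this gives $x_0\le e^{-t/2}$. Whenever $z\ge0$, we have $\dot z\le x_0+x_3\lesssim(1+t)^{-1}$. Therefore
\begin{equation}\label{eq:zbounds}
-\varepsilon t\le z(t)\le C\log(1+t)\qquad(t\ge0).
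\end{equation}

\paragraph{The first block dominates.}
Let $t\le T/4$. By convexity, $e^{4\varepsilon^2t}=T^{4t/T}\le1+4t$. With \eqref{eq:zbounds}, this gives $x_2\lesssim(1+t)^{-1/2}$. Whenever $z\le0$, we have $\dot z\ge-\varepsilon(x_0+x_2)$. Hence, on $[0,T/4]$,
\begin{equation}\label{eq:early}
z\ge-C\varepsilon\sqrt t,\qquad-\tfrac{15}{16}\varepsilon t-z\le-\tfrac12\varepsilon t+o(1),\qquad x_3\lesssim\frac{e^{-\varepsilon t/2}}{1+t}.
\end{equation}
In particular, $\alpha|z|=o(1)$ there. On $[T/8,T/4]$ it follows that $x_1=1-o(1)$, that $m\le\alpha/2$, and that $\mu(t)$ has density $\gtrsim1$ on $A$.

\paragraph{The third block returns.}
Let
\[
u=\log(W_3/W_2)=\big(-\tfrac{15}{16}\varepsilon t-z\big)-\big(2\varepsilon^2t+\varepsilon z\big),
\]
so that $x_3\le e^u$. The last bracket is at least $\varepsilon^2t$. On $[T/4,3T]$, \eqref{eq:early} and $\dot z\ge-\varepsilon$ bound the first bracket by $\frac1{16}\varepsilon t-\frac14\varepsilon T+C\sqrt{\log T}$. Together with \eqref{eq:early}, this shows that
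\begin{equation}\label{eq:dormant}
u\le-\varepsilon T/20\qquad\text{on }[T/8,3T].
\end{equation}
For $t\ge3T$, \eqref{eq:zbounds} gives $|z|\le\varepsilon t$, so
\[
x_1\le W_1/W_2\lesssim te^{-0.9\varepsilon^2t}\lesssim T^{-1.7}.
\]
Thus $m=-\varepsilon+(1+\varepsilon)x_3+o(\varepsilon)$, uniformly for $t\ge3T$. Let $t_*$ be the first time after $3T$ at which $e^u=\varepsilon/32$. On $[3T,t_*)$,
\[
\dot u=-\tfrac{15}{16}\varepsilon-2\varepsilon^2-(1+\varepsilon)m\ge\tfrac1{16}\varepsilon-\tfrac1{32}\varepsilon-o(\varepsilon)\ge\varepsilon/40.
\]
By \eqref{eq:zbounds}, $u(3T)\ge-C\varepsilon T$. Hence $t_*$ is finite and $t_*\lesssim T$. Also $\int_{3T}^{t_*}e^u\,dt\le40e^{u(t_*)}/\varepsilon\le2$. Combining this with \eqref{eq:early} and \eqref{eq:dormant},
\begin{equation}\label{eq:x3}
\int_{T/8}^{t_*}(x_0+x_3)\,dt\lesssim1,\qquad\int_0^{t_*}(x_0+x_3)\,dt\lesssim\log T.
\end{equation}
At time $t_*$ we have $x_2=1-o(1)$ and $x_3=\varepsilon x_2/32$.

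\paragraph{The accumulated variance is bounded.}
On $[T/8,t_*]$ we have $-\varepsilon\le m\le\alpha+x_0+x_3\le\varepsilon$. The derivative of $\log W_1$ is an average of $-w-m\psi$ over $B_1$, so it is at most $\alpha\varepsilon$. Since $\dot\kappa/\kappa\ge-1/t$, the function $v=\log(W_2/W_1)$ satisfies
\[
\dot v\ge-8/T+2\varepsilon^2-\varepsilon^2-\alpha\varepsilon\ge\varepsilon^2/2.
\]
As $x_1x_2\le e^{-|v|}$, we obtain
\begin{equation}\label{eq:switch}
\int_{T/8}^{t_*}x_1x_2\,dt\le4/\varepsilon^2.
\end{equation}
Let $\sigma^2(t)=\Var_{\mu(t)}\psi=\frac12\iint(\psi(s)-\psi(s'))^2\,d\mu\,d\mu$. Splitting this integral by blocks gives
\[
x_2x_3\le\sigma^2\lesssim\alpha^2+\varepsilon^2x_1x_2+x_0+x_3.
\]
By \eqref{eq:x3} and \eqref{eq:switch},
\begin{equation}\label{eq:variance}
\int_{T/8}^{t_*}\sigma^2\,dt\lesssim1,\qquad\sigma^2(t_*)\gtrsim\varepsilon.
\end{equation}

\paragraph{The trajectories separate.}
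Since $\psi=\alpha$ on $A$, we have
\[
p=(\alpha-m)\gamma,\qquad\gamma=\frac{\int(e^{t\chi}-1)\,d\mu(t)}{\int e^{t\chi}\,d\mu(t)}.
\]
On $[0,t_*]$ we have $t\chi\lesssim hT=\alpha$, so $0\le\gamma\lesssim\alpha x_1$. On $[T/8,T/4]$, the density bound on $A$ gives $\gamma\gtrsim\alpha$, and hence $p\gtrsim\alpha^2=1/T$. At all times,
\[
-(x_0+x_3)\le\alpha-m\le2\alpha+2\varepsilon(x_0+x_2).
\]
On $[0,t_*]$, the negative part $p_-$ and the absolute value of $p$ therefore satisfy
\[
p_-\lesssim\alpha(x_0+x_3),\qquad|p|\lesssim\alpha(\alpha+\varepsilon x_1x_2+x_0+x_3).
\]
Using \eqref{eq:x3}, \eqref{eq:switch}, and $\int_0^{T/8}x_2\,dt\lesssim\sqrt T$, we find
\[
\int_0^{t_*}p_-\,dt=o(1),\qquad\int_0^{t_*}|p|\,dt\lesssim1,\qquad p(t_*)=o(\varepsilon).
\]
By \eqref{eq:response}, $|y|\lesssim1$ on $[0,t_*]$. So the density of $\tilde\nu_{t,z+\theta y}$ with respect to $\mu(t)$ lies between two positive absolute constants. Because $\Var_\nu\psi=\min_c\int(\psi-c)^2d\nu$, it follows that $a\asymp\sigma^2$ on $[0,t_*]$. Now \eqref{eq:response} and \eqref{eq:variance} give
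\[
y(t_*)\ge e^{-C}\int_{T/8}^{T/4}p\,dt-\int_0^{t_*}p_-\,dt\gtrsim1,
\]
and then
\[
|\tilde m(t_*)-m(t_*)|\ge a(t_*)y(t_*)-|p(t_*)|\gtrsim\varepsilon.
\]
This proves the lower bound on $R_n$. For these kernels, the payoff error between $\nu$ and $\nu'$ equals $(\osc\psi)|\langle\psi,\nu-\nu'\rangle|$, and $\osc\psi\ge1$. Also $\dBL(\nu,\nu')\gtrsim|\langle\psi,\nu-\nu'\rangle|$. So the bound holds for those two errors as well.

\paragraph{Time averages.}
Keep $h$ and $\chi$. Now let $b=0$ on $B_1$ and $\psi=\sqrt h\max\{-1,\min\{1,2r\}\}$ on $B_1$. Let $b=-1$ and $\psi=1$ for $r\ge3$, and interpolate both affinely on $2<r<3$. Again $\osc\psi\ge1$, so it suffices to treat the seminorm.

For $r>2$ we have $b=-\varrho$ and $0<\psi\le\sqrt h+\varrho$, where $\varrho=\min\{r-2,1\}$. Whenever $z\le0$ we have $m>0$, so $z\ge0$ at all times. The mass $x$ of $\{r>2\}$ thus satisfies $x\lesssim(1+t)^{-1}$. Since $B_1$ contributes nonpositively to $m$,
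\[
m\lesssim\int_2^8(\sqrt h+\varrho)e^{-t\varrho}\,dr\lesssim\frac{\sqrt h}{1+t}+\frac1{(1+t)^2}.
\]
On $[0,1/h]$ it follows that $0\le z\lesssim1$, that $\mu(t)$ has density $\asymp1$ on $A$, and that $m\ge-Ch$. Hence $p=(\sqrt h-m)\gamma$ with $\gamma\asymp ht$. This gives
\[
p\gtrsim\sqrt h\ \text{ on }[\tfrac1{2h},\tfrac1h],\qquad\int_0^{1/h}p_-\,dt\lesssim\sqrt h+h\log(1/h)=o(1).
\]
The argument for $z\ge0$ also gives $\tilde z\ge0$, because $\chi\ge0$ is supported where $\psi>0$. So $z+\theta y\ge0$ for $\theta\in[0,1]$. Bounding each variance by the second moment, and using $e^{t\chi}\le e$, we get
\[
a\lesssim h+\int_2^8\varrho^2e^{-t\varrho}\,dr\lesssim h+(1+t)^{-3}\qquad(t\le1/h).
\]
Thus $\int_0^{1/h}a\,dt\lesssim1$, and \eqref{eq:response} gives $y(1/h)\gtrsim h^{-1/2}$. The averages of $\tilde m$ and $m$ over $[0,1/h]$ differ by $h\,y(1/h)\gtrsim\sqrt h$. This proves the lower bound on $\overline R_n$.
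\end{proof}

\end{document}
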